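# Entry-Specific Matrix Estimation under Heavy Tails and Corruptions via Capped Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xi and Yu proved that under any sampling pattern and sub-Gaussian noise, an entry of an additive matrix can be estimated with squared error $2\sigma^2R\log(2/\delta)$ at confidence $1-\delta$. Here $R$ is the effective resistance between its row and its column. We show that finite variance is enough. Whenever their bound is $o(\sigma^2)$, a polynomial-time estimator attains it up to a factor $1+o(1)$, with no other condition on the pattern. The estimator also tolerates adversarial corruption of observed entries, and we find the exact asymptotic minimax error as a function of the confidence level and the number of corruptions. For noise with only a $p$-th moment, $1<p\le2$, we determine the minimax error, truncated at the noise level, up to absolute constants for every pattern and every entry. The estimator is a Huber-type regression over random paths. Its analysis rests on a maximum principle that bounds the influence of each observation, however the paths overlap.

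## 1 Introduction

Tables of wages, sales and ratings are usually incomplete, and their missing cells are rarely placed at random. They also contain extreme values and recording errors. An analyst who needs one cell of such a table wants an error bar that reflects which cells were observed and that survives these defects.

In the basic model, we see
$$M=\Omega\circ(M^*+E),$$
where $M^*\in\mathbb R^{n\times m}$ is the signal, $E$ is noise, and $\Omega\in\{0,1\}^{n\times m}$ is a fixed pattern. Chen, Xi and Yu [7] obtained entry-specific guarantees for arbitrary $\Omega$. Their estimator for additive matrices is linear, so its confidence bound needs light tails, and one bad record can ruin it. This leads to the following question.

> **Robust entry-specific estimation.** *Can the effective resistance bound be achieved on an arbitrary pattern when the noise has only a variance and some observations are wrong? What is the exact price of the wrong observations?*

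Clipping the observations does not answer it, because their means are unknown and unbounded. On a sparse pattern, it may even be impossible to tell which observation is the outlier.

### 1.1 Additive Matrices

**Definition 1.** The matrix $M^*$ is *additive* if $M^*_{ij}=a_i^*+b_j^*$ for some vectors $a^*,b^*$.

Regard rows $u_i$ and columns $v_j$ as vertices, and observed entries as unit resistors. Let $R(u_i,v_j)$ be the effective resistance. For independent, centered, $\sigma^2$-sub-Gaussian noise, Theorem 4 of [7] states that the electrical flow estimator (EFE) satisfies, with probability at least $1-\delta$,
$$(\hat M^{\rm EFE}_{ij}-M^*_{ij})^2\le 2\sigma^2R(u_i,v_j)\log(2nm/\delta)\quad\text{for all connected }(i,j).\tag{1}$$
Theorem 5 of [7] gives the lower bound $2\sigma^2R(u_i,v_j)/27$ on the mean squared error.

### 1.2 Heavy Tails and Corruptions

**Assumption 1.** The $E_{ij}$ are independent and centered, and $\mathbb E|E_{ij}|^p\le\sigma^p$ for some $p\in(1,2]$. They need not be symmetric or identically distributed.

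**Assumption 2.** An adversary, who sees $M^*$ and $E$ and may randomize, replaces at most $k$ observed entries by arbitrary numbers.

Fix $\delta\in(0,1/4)$ and a target $(i,j)$. The *minimax error* $\Delta_p^*$ is the infimum of those $\Delta$ for which some estimator has
$$\mathbb P(|\hat M_{ij}-M^*_{ij}|>\Delta)\le\delta$$
for every additive signal, noise law and adversary as above. Define
$$\Gamma=\min_{0<\omega\le\log2}\frac{\log(2/\delta)+2\omega k}{1-e^{-\omega}},\qquad \ell=k+\log(2/\delta).\tag{2}$$
Then $2\ell\le\Gamma\le3\ell$, and $\Gamma=2\log(2/\delta)$ when $k=0$.

### 1.3 Summary of Contributions

Write $R=R(u_i,v_j)$.

1) For finite variance, we give a polynomial-time estimator with squared error at most
$$\big(1+C(R\Gamma)^{1/8}\big)\,\sigma^2R\Gamma$$
whenever $R\Gamma\le c$ (Theorem 1).

- With $k=0$ and a union bound, this proves (1) without sub-Gaussianity. The constant is $2+o(1)$ for all entries whose bound in (1) is $o(\sigma^2)$.
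- The estimator is asymptotically minimax on every pattern: $(\Delta_2^*)^2\sim\sigma^2R\Gamma$ whenever $1\ll\Gamma\ll1/R$ (Theorem 2).
- Some restriction on $R\Gamma$ is necessary (Section 4.3).

2) For $1<p\le2$, let $R_p$ be the minimum of $\sum_e|f_e|^p$ over unit flows from $u_i$ to $v_j$.

- For every pattern and entry,
$$\min\{\sigma,\Delta_p^*\}\asymp\sigma\min\{1,R_p^{1/p}\ell^{1-1/p}\}$$
(Corollary 1).
- The underlying estimator does not need $\sigma$. It has a finite error bound as soon as the minimum cut is at least $20\ell$ (Theorem 3). No estimator has one when the minimum cut is at most $2k$ (Theorem 4).

**Notation.** The constants $c,C$, and those hidden in $\asymp$, are positive and absolute. We write $\operatorname{clip}_\lambda(x)=\max\{-\lambda,\min\{x,\lambda\}\}$. The number of observed entries is $n_e$.

## 2 Related Literature

**Estimation on general graphs.** The identity between least squares variance and effective resistance appears in sensor networks [2], and connectivity is known to govern fixed-effect regression [13]. The closest work is [7], from which we take the flow formulation and the use of voltages to build hard instances. Entrywise bounds on general graphs are also known for bounded comparison data [6, 10, 20]. The adversary in [20] adds comparisons but does not falsify their outcomes.

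**Robust estimation.** For a single mean with known variance, Catoni [5] obtained the Gaussian constant using an M-estimator in the sense of Huber [12]. See [8] for the limits of such results, [3, 15] for corruptions, and [4] for $p$-th moments. Our influence function is a one-parameter variant of Catoni's, and we use his exponential moment argument. Writing Huber's loss through an $\ell_1$ penalty on outlier variables is standard [17].

Guarantees for Huber regression [18] involve the number of parameters, and those for heavy-tailed matrix completion [19] assume random sampling. Truncated least squares has been studied for additive synchronization with outliers [11]. We know of no earlier result that attains the rate in (1) on arbitrary patterns under a variance assumption.

## 3 Entry-Specific Estimation under Finite Variance

### 3.1 Graph Construction

Assume that $u_i$ and $v_j$ are connected, and put $\theta^*=M^*_{ij}$. Let $f$ be a unit flow from $u_i$ to $v_j$ with no directed cycle. Discard the edges with zero flow and orient the others so that $f_e>0$.

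Let $Y_e$ be the observation on $e$, negated if $e$ points from a column to a row. Define the potential $\phi(u_r)=a_r^*$, $\phi(v_s)=-b_s^*$. Before corruption,
$$Y_e=\phi(\text{tail of }e)-\phi(\text{head of }e)+\xi_e,$$
where the $\xi_e$ satisfy Assumption 1. Conversely, every potential defines an additive matrix.

Draw a random path $\gamma$ from $u_i$ to $v_j$ by leaving each vertex along an outgoing edge chosen with probability proportional to its flow, as in [16]. Flow conservation gives $\mathbb P(e\in\gamma)=f_e$. Let $\chi$ be the indicator vector of $\gamma$, and set
$$Q=\mathbb E_\gamma[\chi\chi^\top],\qquad P_{ee'}=Q_{ee'}/f_{e'}=\mathbb P(e\in\gamma\mid e'\in\gamma).$$
For uncorrupted data, $\chi^\top Y=\theta^*+\chi^\top\xi$.

If $f$ is the unit electrical flow, then $f^\top Y$ is the EFE and $f_e$ is the voltage drop on $e$. These drops add up to $R$ along every directed path from $u_i$ to $v_j$. Hence
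$$f_e\le R,\qquad\sum_ef_e^2=R,\qquad\sum_{e'}P_{ee'}f_{e'}^2=Rf_e.\tag{3}$$

### 3.2 Capped Flow Estimator

Suppose first that the graph consists of $K$ internally disjoint paths of equal length. The path sums are independent estimates of $\theta^*$, so we can solve Huber's equation
$$\sum_{\text{paths}}\operatorname{clip}_\lambda\big((\text{path sum}-\theta)/K\big)=0.$$
When paths overlap, one outlier affects many of these sums. We therefore attach outlier variables to the *edges*, while measuring the fit on *paths*:
$$V_\lambda(\theta)=\min_z\ \tfrac12\mathbb E_\gamma\big(\chi^\top(Y-z)-\theta\big)^2+\lambda\|z\|_1.\tag{4}$$
For a minimizer $\hat z$, let
$$I_\lambda(\theta)=f^\top(Y-\hat z)-\theta.$$
The function $V_\lambda$ is a Moreau envelope restricted to a line. It is convex, differentiable and coercive, and $V_\lambda'=-I_\lambda$. In particular, $I_\lambda$ does not depend on the choice of $\hat z$ and is nonincreasing. For disjoint paths, it is the Huber sum above.

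The optimality condition in (4) is $S_e(\hat z)\in\lambda\,\partial|\hat z_e|$ for all $e$, where
$$S(z)=Q(Y-z)-\theta f.$$
Thus $S(\hat z)$ is a signed flow of value $I_\lambda(\theta)$ whose magnitude is capped at $\lambda$ on every edge.

To obtain the optimal constant, we average over caps. Let $\omega$ attain (2), and put $q=1-e^{-\omega}\le1/2$. Let $\psi$ be the odd function with
$$\psi(x)=-\log(1-2qx+qx^2)\quad(0\le x\le1),\qquad\psi(x)=\omega\quad(x\ge1).$$
On $(0,1)$,
$$-\psi''(x)=\frac{2q\,(1-q-q(1-x)^2)}{(1-q+q(1-x)^2)^2}\in[0,4q].$$
Since $\psi'(0)=2q$ and $\psi'(1)=0$, this density has total mass $2q$, and $\psi$ is the corresponding mixture of the functions $\operatorname{clip}_\lambda$. Set
$$\varepsilon=R\Gamma,\qquad\alpha=\sigma^{-1}\sqrt{\Gamma/R}.$$
Let $\nu$ be the image of $-\psi''(\lambda)\,d\lambda$ under $\lambda\mapsto\max\{\lambda,\varepsilon^{1/4}\}$.

> **Algorithm 1: Capped flow estimator (CFE).** Input: $M,\Omega,(i,j),\sigma,k,\delta$.
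> 1. Compute the unit electrical flow $f$ and the matrix $Q$.
> 2. Return a zero $\hat M_{ij}^{\rm CFE}$ of $Z(\theta)=\alpha\int I_{\lambda/\alpha}(\theta)\,\nu(d\lambda)$.

A zero exists because $\int V_{\lambda/\alpha}\,d\nu$ is convex and coercive.

### 3.3 Theoretical Guarantees

#### 3.3.1 Stability

The next two lemmas are deterministic and hold for every acyclic unit flow. The first is the maximum principle. It is proved in Appendix A.1.

**Lemma 1.** *For every edge set $A$ and every nonnegative diagonal matrix $D$, there is a vector $h$ supported on $A$ such that*
$$\big((Q+D)h\big)_e=f_e\ \ (e\in A),\qquad\|h\|_\infty\le1,\qquad0\le(Qh)_e\le2f_e\ \ (\text{all }e).$$

**Lemma 2.**

*(a) For every $z$,*
$$\big|I_\lambda(\theta)-\big(f^\top(Y-z)-\theta\big)\big|\le\sum_e\operatorname{dist}\big(S_e(z),\lambda\,\partial|z_e|\big).$$

*(b) Adding $t$ to one observation $Y_e$ changes $I_\lambda(\theta)$ by at most $\min\{f_e|t|,2\lambda\}$.*

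*Proof.* (a) Write $S(z)=g+r$, where $g_e$ is the point of $\lambda\,\partial|z_e|$ nearest to $S_e(z)$. Let $\zeta=\hat z-z$, and let $A$ be its support. Subdifferentials are monotone, so $S(\hat z)-g=D\zeta$ on $A$ for some nonnegative diagonal $D$. Since $Q\zeta=S(z)-S(\hat z)$, we have $(Q+D)\zeta=r$ on $A$. Lemma 1 gives
$$|f^\top\zeta|=|h^\top(Q+D)\zeta|=|h^\top r|\le\|r\|_1.$$

(b) Let $\mathbf 1_e$ be the coordinate vector of $e$. Apply (a) to the new data with $z=\hat z+t\mathbf 1_e$. The optimality condition can fail only at $e$, and by at most $2\lambda$.

For the other bound, let $\zeta$ be the new minimizer minus the old one, with support $A$. The vector $S$ changes by $tQ\mathbf 1_e-Q\zeta$. By monotonicity, this equals $D\zeta$ on $A$ for some nonnegative diagonal $D$. Lemma 1 then gives $f^\top\zeta=t(Qh)_e$. So $I_\lambda$ changes by $t(f_e-(Qh)_e)$, which has magnitude at most $f_e|t|$. ∎

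#### 3.3.2 Error Upper Bound and Minimax Lower Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold with $p=2$. For every pattern and every entry with $R\Gamma\le c$, with probability at least $1-\delta$,*
$$(\hat M^{\rm CFE}_{ij}-M^*_{ij})^2\le\big(1+C(R\Gamma)^{1/8}\big)\,\sigma^2R\Gamma.$$

To prepare the proof, put
$$x_e=\alpha f_e\xi_e,\qquad w_e=\Gamma f_e^2/R,\qquad\rho_e=\Gamma f_e.$$
Then $\mathbb Ex_e^2\le w_e$, and (3) gives
$$\sum_ew_e=\Gamma,\qquad\sum_{e'}P_{ee'}w_{e'}=\rho_e\le\varepsilon,\qquad\sum_e\rho_e^2=\Gamma\varepsilon.\tag{5}$$
The next lemma says that capping the flow has almost the same effect as clipping the unobserved noise. It is proved in Appendix A.2.

**Lemma 3.** *Let $\varepsilon\le c$, $\varepsilon^{1/4}\le\lambda\le1$ and $0\le\alpha\Delta\le2\Gamma$. For uncorrupted data, set*
$$U_\lambda=\alpha I_{\lambda/\alpha}(\theta^*+\Delta)+\alpha\Delta-\sum_e\operatorname{clip}_\lambda(x_e).$$
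*Let $\tilde{\mathbb P}$ be any law of $x$ such that, for each $e$, conditionally on the other coordinates $x_{-e}$,*
$$|\tilde{\mathbb E}[x_e\mid x_{-e}]|\le8w_e,\qquad\tilde{\mathbb E}[x_e^2\mid x_{-e}]\le8w_e.\tag{6}$$
*Then $\tilde{\mathbb E}|U_\lambda|\le C\Gamma\varepsilon^{1/4}\lambda^{-3/2}$.*

*Proof of Theorem 1.* **The influence function.** For all real $x$,
$$e^{\psi(x)}\le1+2qx+qx^2.$$
This is an equality on $[-1,0]$. On $[0,1]$, it follows from $(1+qx^2)^2-4q^2x^2\ge1$. Outside $[-1,1]$, the left side is constant on each ray and the right side increases with $|x|$.

Let $\tilde\psi=\int\operatorname{clip}_\lambda\,d\nu$. For $x\le0$ we have $\tilde\psi(x)\le\psi(x)$. For $x\ge0$,
$$\tilde\psi(x)\le\min\{2qx,\ \psi(x)+4q\sqrt\varepsilon\}.$$
Use the first bound and $2q^2\le q$ when $x\le\varepsilon^{1/8}$. Use the second bound and $e^\psi\le2$ otherwise. This gives
$$e^{\tilde\psi(x)}\le1+2qx+(1+C\varepsilon^{1/8})qx^2.$$
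By independence and (5),
$$\log\mathbb E\exp\Big(\sum_e\tilde\psi(x_e)\Big)\le(1+C\varepsilon^{1/8})q\Gamma.\tag{7}$$

**Change of measure.** Fix $\Delta$ with $0\le\alpha\Delta\le2\Gamma$, and let $Z_0$ be $Z(\theta^*+\Delta)$ computed from the uncorrupted data. Then
$$Z_0=\sum_e\tilde\psi(x_e)-2q\alpha\Delta+U,\qquad U=\int U_\lambda\,d\nu.$$
By Lemma 2(b), $Z_0$ is 1-Lipschitz in each $x_e$, and its oscillation in each $x_e$ is at most
$$2\int\lambda\,d\nu\le2\omega+8q\sqrt\varepsilon\le2.\tag{8}$$

Let $\tilde{\mathbb P}$ have density proportional to $e^{Z_0}$ with respect to $\mathbb P$. Given $x_{-e}$, let $g$ be the conditional density of $x_e$ with respect to its original law. It is bounded by $e^2<8$ and is 8-Lipschitz. Since $\mathbb E[x_eg(x_e)]=\mathbb E[x_e(g(x_e)-g(0))]$, condition (6) holds.

We have $\int\lambda^{-3/2}d\nu\le12q\varepsilon^{-1/8}$, so Lemma 3 gives $\tilde{\mathbb E}|U|\le Cq\Gamma\varepsilon^{1/8}$. By Jensen's inequality,
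$$\mathbb Ee^{Z_0-U}=\mathbb Ee^{Z_0}\cdot\tilde{\mathbb E}e^{-U}\ge\mathbb Ee^{Z_0}\cdot e^{-\tilde{\mathbb E}U}.$$
Combining this with (7),
$$\log\mathbb Ee^{Z_0}\le(1+C\varepsilon^{1/8})q\Gamma-2q\alpha\Delta.$$

**Corruptions.** By (8) and $2k\le\Gamma$, the adversary changes $Z$ by at most $2\omega k+4q\Gamma\sqrt\varepsilon$. Choose $\alpha\Delta=(1+C_1\varepsilon^{1/8})\Gamma$ with $C_1$ large, and then take $c$ small enough that $\alpha\Delta\le2\Gamma$. Markov's inequality gives
$$\mathbb P\big(Z(\theta^*+\Delta)\ge0\big)\le e^{2\omega k-q\Gamma}=\delta/2.$$
Outside this event, every zero of the nonincreasing function $Z$ lies below $\theta^*+\Delta$. Negating the data gives the other tail. Finally, $\Delta=(1+C_1\varepsilon^{1/8})\sigma\sqrt{R\Gamma}$. ∎

**Remark 1 (computation).** The matrix $Q$ is found by dynamic programming on the acyclic graph, and (4) is a convex quadratic program of size $O(n_e)$. By Lemma 2(a), $I_\lambda$ is $n_e$-Lipschitz in $\lambda$. Rounding $\nu$ to a grid of mesh $n_e^{-2}$ therefore changes $Z$ by at most $2q/n_e$. The proof absorbs this error because $\varepsilon\ge1/n_e$. Bisection in $\theta$ then gives the guarantee in polynomial time.

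**Remark 2 (the linear estimator).** Under finite variance, the EFE has polynomial tails on every pattern. Put $t^2=\sigma^2R/(2\delta)$. Let $\xi_e=\pm t/f_e$, with a fair sign, with probability $\sigma^2f_e^2/t^2$, and let $\xi_e=0$ otherwise. Exactly one $\xi_e$ is nonzero with probability at least $2\delta(1-2\delta)>\delta$. The squared error is then $\sigma^2R/(2\delta)$.

We next show that the leading term in Theorem 1 is exact.

**Theorem 2.** *Along any sequence of patterns, entries and parameters with $\Gamma\to\infty$ and $R\Gamma\to0$,*
$$(\Delta_2^*)^2=(1+o(1))\,\sigma^2R\Gamma.$$

*Proof.* Only the lower bound remains. We use the two-point method. If two admissible data laws $\mathbb P_\pm$ have target values $\pm d$ and overlap $\int\min(d\mathbb P_+,d\mathbb P_-)>2\delta$, then the minimax error is at least $d$.

For $\mu,g\ge0$ with $0<\mu+g^2\le\Gamma$, set
$$\pi_e=\frac{\mu f_e^2}{R}\le R\Gamma,\qquad(\sigma_1,\sigma_2)=\frac{\sigma(\sqrt\mu,g)}{\sqrt{\mu+g^2}}.$$
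Take independent $B_e\sim\mathrm{Bernoulli}(\pi_e)$ and $G_e\sim\mathcal N(0,1)$. The two models are
$$Y_e=\pm\sigma_1\pi_e^{-1/2}B_e+\sigma_2\big(G_e\pm gf_e/\sqrt R\big).$$
The first term is omitted when $\mu=0$, and edges with no flow report zero. The variances are at most $\sigma^2$. The means are proportional to the voltage drops, so they come from additive matrices, with target values $\pm\sigma\sqrt{R(\mu+g^2)}$.

Let $N=\sum_eB_e$ count the jumps. When $N\le2k$, the adversary erases one random jump if $N$ is odd, and reverses the signs of a random half of the remaining jumps. This takes at most $k$ changes. On this event, the resulting jump pattern has the same law in both models. The overlap is therefore at least $2\,\mathbb P(N\le2k)\,\bar\Phi(g)$, where $\bar\Phi$ is the standard normal tail. So it suffices to arrange
$$\mathbb P(N\le2k)\,\bar\Phi(g)>\delta.\tag{9}$$

Fix $\eta\in(0,1)$ and write $\ell_0=\log(2/\delta)$. Passing to subsequences leaves three cases.

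- If $k/\ell_0\to0$, then $\Gamma\sim2\ell_0$. Take $\mu=0$ and $g^2=2(1-\eta)\ell_0$. The Gaussian tail gives (9).
- If $\ell_0/k\to0$, then $\Gamma\sim2k$. Take $g=0$ and $\mu=2(1-\eta)k$. Chebyshev's inequality gives (9).
- In the remaining case, $k$ and $\ell_0$ tend to infinity at comparable rates.

In the last case, note that $\omega$ maximizes $t\mapsto\Gamma(1-e^{-t})-2tk$ on $(0,\log2]$, with value $\ell_0$. Hence $\mu_0:=2ke^\omega\le\Gamma$, with equality unless $q=1/2$. Consequently,
$$\ell_0=(q\mu_0-2\omega k)+(\Gamma-\mu_0)/2.\tag{10}$$
Take $\mu=(1-\eta)\mu_0$ and $g^2=(1-\eta)(\Gamma-\mu_0)$.

Let $\mathbb P'$ give the $B_e$ parameters $e^{-\omega}\pi_e$. Then $\mathbb E'N=2(1-\eta)k$, so $\mathbb P'(N\le2k)\to1$. For $t\le\pi$, comparing second derivatives in $t$ shows that
$$\mathrm{KL}\big(\mathrm{Ber}(t)\,\|\,\mathrm{Ber}(\pi)\big)\le\frac{t\log(t/\pi)+\pi-t}{1-\pi}.$$
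Thus $\mathrm{KL}(\mathbb P'\|\mathbb P)\le(1-\eta+o(1))(q\mu_0-2\omega k)$. Now use
$$\mathbb P'(A)\log\frac1{\mathbb P(A)}\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2,\qquad\log\frac1{\bar\Phi(g)}\le\frac{g^2}2+C\log(2+g).$$
By (10), the left side of (9) is at least $e^{-(1-\eta+o(1))\ell_0}$, which eventually exceeds $\delta$.

In each case, $\mu+g^2\sim(1-\eta)\Gamma$. Letting $\eta\to0$ completes the proof. ∎

### 3.4 Application to Panel Data with Two-Way Fixed Effects

In the heterogeneous two-way fixed effects model of [7], the mean outcomes under control and under treatment are additive $N\times T$ matrices. Their difference is the causal effect $\beta_{it}$. Let $R_0$ and $R_1$ be the resistances of $(i,t)$ in the control and treatment graphs.

Apply Algorithm 1 to both graphs at level $\delta/(2NT)$, and subtract the estimates. With probability at least $1-\delta$,
$$(\hat\beta_{it}-\beta_{it})^2\le C\sigma^2(R_0+R_1)\big(k+\log(NT/\delta)\big)$$
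for all $(i,t)$ with $(R_0+R_1)(k+\log(NT/\delta))\le c$. For these entries, the bound of [7, Theorem 8] needs only finite variance. It also withstands $\log(NT/\delta)$ corrupted outcomes with no change in order.

## 4 Entry-Specific Estimation with Fewer Moments and Unknown Scale

### 4.1 Scale-Free Estimator

We now allow any acyclic unit flow $f$. For each integer power $\lambda$ of two, let $\hat\theta_\lambda$ minimize $V_\lambda$. In the manner of Lepski's method, form the nested compact sets
$$J_\lambda=\bigcap_{\lambda'\ge\lambda}\big[\hat\theta_{\lambda'}-5\ell\lambda',\ \hat\theta_{\lambda'}+5\ell\lambda'\big].$$
Let $\hat M^f_{ij}$ be a point common to all nonempty $J_\lambda$, or zero if all are empty. Given $f$, this estimator uses neither $\sigma$ nor $p$.

Define
$$H_p(f)=\max_\gamma\sum_{e\in\gamma}f_e^{p-1},$$
where the maximum is over directed paths from $u_i$ to $v_j$. Averaging over the random path gives
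$$\sum_ef_e^p\le H_p(f),\qquad\sum_{e'}P_{ee'}f_{e'}^p\le f_eH_p(f).\tag{11}$$

Let $f^{(p)}$ attain $R_p$, the $p$-resistance of [1]. By the Lagrange conditions, $(f_e^{(p)})^{p-1}$ is the drop of a potential across $e$, including on edges with zero flow. The total drop is $R_p$. Hence $f^{(p)}$ is acyclic, and
$$H_p(f^{(p)})=R_p,\qquad\|f^{(p)}\|_\infty^{p-1}\le R_p.\tag{12}$$

### 4.2 Theoretical Guarantees

Let $K$ be the size of a minimum cut between $u_i$ and $v_j$. By the max-flow min-cut theorem, a flow satisfying the next hypothesis exists exactly when $K\ge20\ell$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $\ell\|f\|_\infty\le1/20$, and put $\Lambda=H_p(f)\,\ell^{p-1}$. With probability at least $1-\delta$,*
$$|\hat M^f_{ij}-M^*_{ij}|\le C\sigma\Lambda^{1/p}\log(2+\Lambda).$$

*Proof.* We use the following form of Freedman's inequality [9]. If a martingale starts at zero, has increments at most $b$, and has total conditional variance at most $v$, then its final value $W$ satisfies
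$$\mathbb P(W\ge t)\le\big(ev/(bt)\big)^{t/b}.\tag{13}$$

Set
$$T=\sigma(H_p(f)/\ell)^{1/p},\qquad x_e=f_e\xi_e/T,\qquad\bar x_e=\operatorname{clip}_1(x_e).$$
Put $w_e=\mathbb E|x_e|^p$ and $\rho_e=\ell f_e\le1/20$. By (11),
$$\sum_ew_e\le\ell,\qquad\sum_{e'}P_{ee'}w_{e'}\le\rho_e,\qquad\sum_e\rho_e^p\le\ell\Lambda.$$
Also, $\mathbb E|x_e-\bar x_e|\le w_e$ and $\mathbb E\bar x_e^2\le w_e$.

Fix $\lambda=rT$ with $r\ge r_0:=8+4\log(1+\Lambda)$. For uncorrupted data, let $F(x)=I_\lambda(\theta^*+5\ell\lambda)/T$. Lemma 2(b) gives $\mathbb E|F(x)-F(\bar x)|\le\ell$. Lemma 2(a), with $z=0$, gives
$$F(\bar x)\le\sum_e\bar x_e-5r\ell+\sum_e\Big(\Big|\sum_{e'}P_{ee'}\bar x_{e'}-5r\rho_e\Big|-r\Big)_+.$$

Let $W_e$ be the inner sum minus its mean. That mean has magnitude at most $\rho_e$, so the $e$-th positive part is at most $(|W_e|-r/2)_+$. By (13) with $b=2$ and $v=\rho_e$, we have $\mathbb P(|W_e|\ge t)\le2\rho_e^{t/2}$ for $t\ge2$. Integrating,
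$$\sum_e\mathbb E(|W_e|-r/2)_+\le2\sum_e\rho_e^{r/4}\le\frac{2}{1+\Lambda}\sum_e\rho_e^p\le2\ell.$$
Therefore $\mathbb EF(x)\le-5r\ell+4\ell<-4r\ell$.

By Lemma 2(b), the Doob martingale of $F$ has increments at most $2r$. Its total conditional variance is at most
$$\sum_e\mathbb E\min\{|x_e|,2r\}^2\le(2r)^{2-p}\ell.$$
So (13) gives $F(x)<-2r\ell$, except with probability at most $(e/(2r))^\ell$. The adversary adds at most $2rk\le2r\ell$. Treating both tails,
$$\mathbb P\big(|\hat\theta_\lambda-\theta^*|>5\ell\lambda\big)\le2\big(e/(2r)\big)^\ell.$$

Let $\lambda_1$ be the least power of two with $\lambda_1\ge r_0T$. Over all powers of two $\lambda\ge\lambda_1$, these probabilities sum to at most $4(e/16)^\ell\le2e^{-\ell}\le\delta$. Outside these events, $J_{\lambda_1}$ contains both $\theta^*$ and the estimate. The error is then at most $10\ell\lambda_1\le20r_0\sigma\Lambda^{1/p}$. ∎

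**Theorem 4.** *For every pattern and every connected entry:*

*(a) $\Delta_p^*\ge c\,\sigma R_p^{1/p}\min\{\ell,1/\|f^{(p)}\|_\infty\}^{1-1/p}$.*

*(b) $\Delta_p^*\ge\sigma\sqrt{(3\delta)^{-1/K}-1}$.*

*(c) $\Delta_p^*=\infty$ if $K\le2k$.*

*Proof.* We use the two-point method, as in Theorem 2.

(a) Write $f=f^{(p)}$, and set
$$\mu=\min\Big\{\tfrac14\max\{k,\log(1/\delta)\},\ \frac1{2\|f\|_\infty}\Big\},\qquad\pi_e=\frac{\mu f_e^p}{R_p}.$$
By (12), $\pi_e\le1/2$. Take $Y_e=\pm\frac\sigma2\pi_e^{-1/p}B_e$ with independent $B_e\sim\mathrm{Bernoulli}(\pi_e)$. Edges with no flow report zero.

The centered noise has $L^p$ norm at most $\sigma$. The means are proportional to $f_e^{p-1}$, so the models are additive, with target values $\pm\frac\sigma2\mu^{1-1/p}R_p^{1/p}$. When $N=\sum_eB_e\le k$, the adversary sets all observations to zero.

If $k\ge\log(1/\delta)$, Markov's inequality gives $\mathbb P(N\le k)\ge3/4$. Otherwise, $\mathbb P(N=0)\ge e^{-2\mu}\ge\sqrt\delta$. In both cases the overlap exceeds $2\delta$.

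(b) Use the potentials equal to $\pm d$ on the $u_i$ side of a minimum cut and zero on the other side. Let each cut edge, oriented away from the $u_i$ side, report $\pm dB_e/\pi$, where the $B_e$ are independent $\mathrm{Bernoulli}(\pi)$ and $1-\pi=(3\delta)^{1/K}$. All other edges report zero. The variance on the cut is $\sigma^2$ when $d^2=\sigma^2\pi/(1-\pi)$. In both models, the data vanish with probability $3\delta$.

(c) Use the same potentials with no noise and arbitrary $d$. The two datasets differ in $K$ entries, so at most $k$ changes to each make them equal. ∎

**Corollary 1.** *For every pattern, connected entry, $p\in(1,2]$, $k\ge0$ and $\delta<1/4$,*
$$\min\{\sigma,\Delta_p^*\}\asymp\sigma\min\{1,R_p^{1/p}\ell^{1-1/p}\}.$$

*Proof.* The lower bound follows from Theorem 4(a) and (12). If $R_p\ell^{p-1}\le1/20$, then (12) shows that Theorem 3 applies to $f^{(p)}$, with a bounded logarithmic factor. Otherwise the right side is at least $\sigma/20$. ∎

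### 4.3 Examples

**Extreme sparsity.** Observe the first row, the first column and the diagonal, except for the target $(1,1)$, as in [7]. The graph consists of $K=n-1$ disjoint paths of length three, so $R=3/K$. Theorem 4(b) gives
$$(\Delta_2^*)^2\ge\sigma^2\big((3\delta)^{-R/3}-1\big).$$
This grows exponentially in $R\log(1/\delta)$. Hence the restriction on $R\Gamma$ in Theorem 1 cannot be removed, even when $k=0$.

**Long paths.** For $K$ internally disjoint paths of length $L$, we have $f^{(p)}_e=1/K$ and $R_p=L/K^{p-1}$. If $K\ge20\ell$, Theorems 3 and 4 give the rate $\sigma L^{1/p}(\ell/K)^{1-1/p}$, up to the logarithmic factor in Theorem 3. This holds for every $L$, including when the error is far above $\sigma$.

## 5 Conclusion

In the range where an entry of an additive matrix can be estimated well below the noise level, the effective resistance bound needs only finite variance. The pattern enters the asymptotic minimax error only through $R$, while the confidence level and the corruptions enter only through $\Gamma$.

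Two questions remain open. When the error exceeds $\sigma$, our bounds match up to a logarithm if the optimal flow puts at most $1/(20\ell)$ on each edge, and we do not determine the rate otherwise. We also do not know whether the exact constant is attainable without knowledge of $\sigma$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**The case $D=0$.** The required equations are the normal equations for minimizing $\mathbb E_\gamma(1-\chi^\top h)^2$ over vectors $h$ supported on $A$. We show that some minimizer satisfies both bounds.

List the edges of $A$ visited by $\gamma$ as $e_1,e_2,\dots$, followed by an absorbing state $\dagger$. This sequence is a Markov chain. Let $\Pi$ be its transition operator.

For a function $y$ on $A\cup\{\dagger\}$ with $y(\dagger)=0$, put $h=y-\Pi y$. This parametrizes all $h$ supported on $A$, because the chain is absorbed after a bounded number of steps. Telescoping gives
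$$\chi^\top h=y(e_1)+\sum_{r\ge1}\big(y(e_{r+1})-\Pi y(e_r)\big).$$
The summands are martingale differences. Therefore
$$\mathbb E_\gamma(1-\chi^\top h)^2=\mathbb E(1-y(e_1))^2+\sum_{e\in A}f_e\operatorname{Var}_{e'\sim\Pi(e,\cdot)}y(e').$$
Truncating $y$ to $[0,1]$ preserves $y(\dagger)=0$ and increases none of these terms. So some minimizer has $0\le y\le1$, and then $\|h\|_\infty\le1$.

Next, note that $(Qh)_e/f_e=\mathbb E[\chi^\top h\mid e\in\gamma]$. For $e\in A$, this equals one. The sum of $h$ strictly after $e$ has conditional mean $\Pi y(e)\in[0,1]$. Hence the sum up to and including $e$ also has conditional mean in $[0,1]$.

For $e\notin A$, condition further on the last edge $e^-\in A$ before $e$ and the first edge $e^+\in A$ after $e$. By the Markov property, the sums before and after $e$ have means $1-\Pi y(e^-)$ and $y(e^+)$. If either edge is absent, the corresponding sum is zero. Both means lie in $[0,1]$, so $0\le(Qh)_e\le2f_e$.

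**General $D$.** We use the idea that a ridge solution is an average of subset regressions [14], and argue directly because $Q$ may be singular. Induct on the number of $e\in A$ with $D_{ee}>0$.

Choose one such $e$, and let $D'$ be $D$ with that entry set to zero. Let $h^0$ and $h^1$ be the vectors supplied by induction for $(A,D')$ and $(A\setminus\{e\},D')$. Every convex combination of them satisfies both bounds, and also the equations on $A\setminus\{e\}$.

Their residuals in the remaining equation are $D_{ee}h_e^0$ and $(Qh^1)_e-f_e$. The product of these residuals is nonpositive, since
$$0\le(h^0-h^1)^\top(Q+D')(h^0-h^1)=h_e^0\big(f_e-(Qh^1)_e\big).$$
So some convex combination has residual zero. ∎

### A.2 Proof of Lemma 3

Put $\eta=\varepsilon^{1/4}\lambda^{1/2}$ and $\tau=\lambda-\eta$. For small $c$, we have $\sqrt\varepsilon\le\eta\le\lambda/2$. Let $\bar x_e=\operatorname{clip}_\tau(x_e)$, and define $z$ by $\alpha f_e(\xi_e-z_e)=\bar x_e$. Then $z_e\ne0$ exactly when $|x_e|>\tau$, in which case $z_e$ has the sign of $x_e$. At $\theta=\theta^*+\Delta$,
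$$s_e:=\alpha S_e(z)=\sum_{e'}P_{ee'}\bar x_{e'}-\alpha\Delta f_e,\qquad0\le\alpha\Delta f_e\le2\rho_e.$$
Lemma 2(a), together with $|\operatorname{clip}_\lambda(x_e)-\bar x_e|\le\eta\mathbf 1\{|x_e|>\tau\}$, gives
$$|U_\lambda|\le\sum_e\mathbf 1\{|x_e|>\tau\}\big(2\eta+|s_e-\bar x_e|\big)+\sum_e(|s_e|-\lambda)_+.\tag{14}$$

Fix $e$. Reveal the coordinates of $x$ in any fixed order, generating a filtration $(\mathcal F_r)$. Let $W_r$ be the partial sums of $\sum_{e'}P_{ee'}\bar x_{e'}$. Their increments have magnitude at most $\tau$.

Since $|x-\operatorname{clip}_\tau x|\le x^2/(4\tau)$, condition (6) bounds the conditional mean of $\bar x_{e'}$ by $10w_{e'}/\tau$ in magnitude. It also bounds the conditional second moment by $8w_{e'}$. By (5), $W$ has total absolute drift at most $10\rho_e/\tau$ and total conditional variance at most $8\rho_e$. As $\rho_e\le\tau^2$, Doob's inequality gives, for every stopping time $N$,
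$$\tilde{\mathbb E}\Big[\max_{r\ge N}|W_r-W_N|^2\ \Big|\ \mathcal F_N\Big]\le C\rho_e.\tag{15}$$
The same bound holds if the term $e'=e$ is omitted.

**The first sum in (14).** Since $P_{ee}=1$, the variable $s_e-\bar x_e$ depends only on $x_{-e}$. By (15), its mean absolute value is at most $C\sqrt{\rho_e}\le C\eta$. By (6), $\tilde{\mathbb P}(|x_e|>\tau\mid x_{-e})\le8w_e/\tau^2$. So the first sum has expectation at most $C\Gamma\eta/\lambda^2$.

**The second sum in (14).** Let $N$ be the first time that $|W_r|>\eta/2$. If there is no such time, then $|s_e|\le\eta/2+2\rho_e\le\lambda$. By (15), such a time exists with probability at most $C\rho_e/\eta^2$. When it does, $|W_N|\le\eta/2+\tau=\lambda-\eta/2$, so
$$(|s_e|-\lambda)_+\le\big(|s_e-W_N|-\eta/2\big)_+\le\frac{(s_e-W_N)^2}{2\eta}.$$
A second use of (15) gives $\tilde{\mathbb E}(|s_e|-\lambda)_+\le C\rho_e^2/\eta^3$. By (5), the second sum has expectation at most $C\Gamma\varepsilon/\eta^3$.

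Combining the two estimates,
$$\tilde{\mathbb E}|U_\lambda|\le C\Gamma\Big(\frac\eta{\lambda^2}+\frac\varepsilon{\eta^3}\Big)=2C\,\Gamma\varepsilon^{1/4}\lambda^{-3/2}.\qquad∎$$
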